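\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathrm{He}}

\title{The Resolution Limit of the Flexible EM Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flexible EM algorithm (F-EM) of Roizman, Jonckheere and Pascal fits one scale parameter per observation, and these scales are better estimated when the dimension $m$ is large. We determine what the extra parameters cost when the sample is infinite and the likelihood is maximized globally. Fix $K\ge2$, and consider correctly specified mixtures of $K$ Gaussians with bounded centers and well-conditioned covariances that differ from the identity by matrices of bounded rank. As $m\to\infty$, the worst-case error on the centers, in a truncated Wasserstein distance, has exact order $m^{-1/(8K-6)}$. A single Gaussian fitted with $K$ clusters is split at the exact scale $m^{-1/(4K-2)}$. For $K=2$ the two halves have asymptotically equal weights, and centers at distance $(1+o(1))(3/m)^{1/6}$ from the true one. The cause is an exact identity, valid for every scatter matrix, by which the F-EM likelihood rewards the dispersion of the centers.
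\end{abstract}

\section{Introduction}

Model-based clustering describes each group of observations by a center, a scatter matrix and a radial profile. The profile is rarely known, and a wrong choice can ruin the other estimates. The F-EM algorithm of \citet{RJP} avoids this choice by giving each observation an unknown scale in each cluster. Once the scales are maximized out, the profile disappears from both steps of the algorithm.

The number of parameters then grows with the sample size, a classical source of inconsistency \citep{NS}. On the other hand, each scale is estimated from $m$ coordinates. Proposition~6 of \citet{RJP} gives its estimate a variance of order $1/m$ for Gaussian data, and the authors report little loss against the Gaussian EM algorithm in their experiments. One may therefore hope that the bias on the centers is zero, or at most of order $1/m$. We show that the best uniform guarantee is much weaker.

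Several lines of work are close to this question. \citet{CH} prove consistency of constrained maximum likelihood for mixtures of proper elliptical densities. \citet{Teng} and \citet{FZ} study semiparametric elliptical mixtures whose clusters share a scatter matrix. These analyses do not cover the F-EM likelihood, whose kernel is not integrable, and we know of no earlier bound on its bias, from above or below.

Slow rates in the \emph{sample size} are well known for ordinary mixtures. See \citet{HK} and \citet{WY} for location mixtures, \citet{HN} for overfitted location-scale mixtures, and \citet{HP} for two Gaussians. Those errors vanish as data accumulate, whereas ours remain. We borrow three ideas from this literature: counting sign changes \citep{KMV,MV}, grouping components scale by scale \citep{HK}, and building hard examples by matching moments \citep{HP,WY}.

Our results are the following.
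\begin{enumerate}
\item On spheres, the F-EM kernel of a displaced cluster has an explicit excess of mass, whatever its scatter matrix. Hence the likelihood prefers two clusters to the true one for every elliptical law with a logarithmic moment. See Proposition~\ref{p:sphere}.
\item On a bounded class of correctly specified Gaussian mixtures, the worst-case error of the global maximizers has order exactly $m^{-1/(8K-6)}$. This is $m^{-1/10}$ for two clusters. See Proposition~\ref{p:worst}.
\item The global maximizers split a single Gaussian at the scale $m^{-1/(4K-2)}$, with an explicit constant for $K=2$. They may do so at the expense of a distant but rare cluster. See Proposition~\ref{p:single}.
\item The last two conclusions also hold for maximizers of the capped sample likelihood when the sample is large. See Proposition~\ref{p:sample}.
\end{enumerate}

Section~2 defines the criterion and states the results. Section~3 discusses their scope. The proofs are collected in the Appendix.

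\section{Model and Theoretical Limits}

\subsection{The Criterion Behind F-EM}

Let $m\ge2$. For $\mu\in\R^m$ and a positive definite $\Sigma$, put
\[
h_{\mu,\Sigma}(x)=|\Sigma|^{-1/2}\big[(x-\mu)^T\Sigma^{-1}(x-\mu)\big]^{-m/2}.
\]
For $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$, where $\pi$ is a probability vector, put $h_\theta=\sum_k\pi_kh_{\mu_k,\Sigma_k}$.

Consider the model of \citet{RJP} with generators that do not depend on the cluster. Maximizing its log-likelihood over the scales $\tau_{ik}$ leaves $\sum_i\log h_\theta(x_i)$ plus a constant. The E-step of F-EM computes the ratios $\pi_kh_{\mu_k,\Sigma_k}/h_\theta$, and its fixed points are the stationary points of this sum. For infinitely many observations from a law $P$, the criterion becomes
\[
L(\theta)=E_P\log h_\theta(X).
\]
We call $\theta$ a \emph{fit} if $L(\theta)\ge\sup L-m^{-2}$. Every global maximizer is a fit, and the tolerance spares us from asking whether one exists. No constraint is placed on the fitted weights, centers or scatter matrices.

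Fix $K\ge2$, an integer $p\ge1$ and $B>1$. Let $\cG$ be the class of mixtures $P=\sum_{k\le K}\pi_k^*\cN(\mu_k^*,\Sigma_k^*)$ on $\R^m$ with
\[
|\mu_k^*|\le B,\qquad B^{-1}I\preceq\Sigma_k^*\preceq BI,\qquad \operatorname{rank}(\Sigma_k^*-I)\le p .
\]
Repeated components are allowed, so $\cG$ contains $P_0=\cN(0,I)$. We measure the error on the centers, and their spread around the origin, by
\[
W(\theta,\theta^*)=\min_\gamma\sum_{k,l}\gamma_{kl}\min(1,|\mu_k-\mu_l^*|),
\qquad
S(\theta)=\sum_k\pi_k\min(1,|\mu_k|^2).
\]
Here $\gamma$ runs over the couplings of $\pi$ and $\pi^*$. The truncation prevents a remote component of negligible weight from dominating either quantity.

Constants $c,C>0$ depend only on $K,p,B$ and may change from line to line. Limits are taken as $m\to\infty$ unless stated otherwise.

\begin{remark}
The kernel cannot be changed without losing the insensitivity to scale. If $|\Sigma|^{-1/2}g\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big)$ is unchanged by every rescaling of $\Sigma$, then $g(t)=g(1)t^{-m/2}$.
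\end{remark}

\subsection{The Reward for Displacing a Center}

Write $\rho_{\mu,\Sigma}=h_{\mu,\Sigma}/h_{0,I}=|x|^mh_{\mu,\Sigma}$ and $\rho_\theta=|x|^mh_\theta$. A ratio of probability densities has mean one under its denominator. The ratio $\rho_{\mu,\Sigma}$ behaves differently.

\begin{proposition}\label{p:sphere}
Let $U$ be uniform on the unit sphere of $\R^m$.
\begin{enumerate}
\item[(i)] For every positive definite $\Sigma$ and every $R>|\mu|$,
\begin{equation}\label{e:sphere}
E\,\rho_{\mu,\Sigma}(RU)=\frac{R^2}{R^2-|\mu|^2}.
\end{equation}
\item[(ii)] Let $X=RU$, where $R>0$ is independent of $U$ and $E|\log R|<\infty$. Some $\theta$ with two distinct centers satisfies $L(\theta)>E\log h_{0,I}(X)$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:sphere}. \end{proof}

By affine equivariance, (ii) extends to elliptical laws with any center and scatter.

For Gaussian data $R^2$ is close to $m$, so \eqref{e:sphere} offers a reward of about $\sum_k\pi_k|\mu_k|^2/m$. The reward is small. However, the centers can be dispersed at an even smaller cost, because the scatter matrices compensate for most of the change. The next two results identify the balance.

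\subsection{Correctly Specified Mixtures}

\begin{proposition}\label{p:worst}
For all sufficiently large $m$, the following hold.
\begin{enumerate}
\item[(i)] There is $P\in\cG$, with $K$ distinct components whose positive weights do not depend on $m$, for which every fit satisfies
\[
W(\theta,\theta^*)\ge c\,m^{-1/(8K-6)}.
\]
\item[(ii)] For every $P\in\cG$, every fit satisfies
\[
W(\theta,\theta^*)\le C\,m^{-1/(8K-6)}.
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:worst}. \end{proof}

Gaussian mixtures are identifiable and the parameters of $\cG$ form a compact set. Ordinary maximum likelihood over $\cG$ is therefore consistent in each fixed dimension. The error in (i) comes from the F-EM criterion alone.

\subsection{Splitting a Single Gaussian Cluster}

\begin{proposition}\label{p:single}
Let $P=P_0$, or more generally let $P\in\cG$ satisfy $\chi^2(P\|P_0)=o(m^{-2K/(2K-1)})$.
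\begin{enumerate}
\item[(i)] For large $m$, every fit with $K$ clusters satisfies
\[
c\,m^{-1/(4K-2)}\le S(\theta)^{1/2}\le C\,m^{-1/(4K-2)}.
\]
When $P=P_0$, the gain $G_K=\sup L-E\log h_{0,I}(X)$ has order exactly $m^{-2K/(2K-1)}$.
\item[(ii)] For $K=2$, uniformly over fits, there is a unit vector $e$ depending on the fit such that
\[
\pi_1,\pi_2=\tfrac12+o(1),\qquad
\mu_1=(3/m)^{1/6}(e+o(1)),\qquad
\mu_2=-(3/m)^{1/6}(e+o(1)).
\]
When $P=P_0$, one has $G_2=(\frac14+o(1))(3/m)^{4/3}$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:single}. \end{proof}

\begin{remark}~
\begin{itemize}
\item \emph{A real cluster can lose to a spurious one.} Take $P=(1-w)\cN(0,I)+w\cN(\Delta e_1,I)$, with $\Delta$ any fixed distance and $0<w=o(m^{-2/3})$. Then $\chi^2(P\|P_0)=w^2(e^{\Delta^2}-1)$, so (ii) applies. Although $K=2$ is correct, both fitted centers go to the large cluster.
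\item \emph{The criterion cannot select $K$.} Under $P_0$, for each fixed $K\ge1$ and large $m$, the supremum of $L$ is strictly larger with $K+1$ clusters than with $K$. This gap is present in the population, so evaluating the likelihood on fresh data does not remove it.
\item \emph{The effect fades slowly.} To leading order, halving the distance between the two spurious centers takes a dimension $64$ times larger.
\end{itemize}
\end{remark}

\subsection{Finite Samples}

The sample likelihood is infinite when a center sits on an observation. For a related reason, \citet{RJP} bound the estimated scales from below in their implementation. We use a cap on the kernel that recedes as the sample grows.

\begin{proposition}\label{p:sample}
Let $x_1,\dots,x_n$ be independent with law $P\in\cG$. Let $\widehat\theta_n$ maximize $n^{-1}\sum_i\log\min(h_\theta(x_i),n)$ up to an error $1/n$. For each fixed large $m$, the bounds stated for fits in Propositions~\ref{p:worst} and~\ref{p:single} hold for $\widehat\theta_n$, under the same hypotheses on $P$, with probability tending to one as $n\to\infty$.
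\end{proposition}
\begin{proof} See Appendix~\ref{a:sample}. \end{proof}

\section{Concluding Remarks}

A large dimension does reduce the cost of fitting one scale per observation. Uniformly over $\cG$, however, it does so only at the rate $m^{-1/(8K-6)}$. Neither more data nor better optimization improves this exponent.

The results concern near-global maximizers of the likelihood, and a particular run of F-EM may stop at another stationary point. The mixtures that attain the worst case have strongly overlapping components, so there is no conflict with good performance on balanced, well-separated clusters. We have not determined the exponents for heavy-tailed generators, or for true covariances that differ in many directions.

\appendix
\section{Proofs}

Throughout, $b=\log m$ and $E_0$ is expectation under $P_0$. An event is \emph{rare} if its probability is at most $Ce^{-cb^2}$, which is smaller than every power of $1/m$. The polynomials $\He_j$ are defined by $e^{ty-t^2/2}=\sum_j\He_j(y)t^j/j!$.

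\subsection{Proof of Proposition~\ref{p:sphere}}\label{a:sphere}

Let $Y\sim\cN(0,\Sigma)$. Its direction $\omega$ has density $a(\omega)=|\Sigma|^{-1/2}(\omega^T\Sigma^{-1}\omega)^{-m/2}$ with respect to the uniform law \citep{Tyler}. Moreover $h_{\mu,\Sigma}(\mu+\ell\omega)=a(\omega)\ell^{-m}$.

For any $\mu$, let $x(Y)$ be the point where the ray from $\mu$ in direction $Y$ leaves the ball of radius $R$ centered at $0$, if it does. The exit points are the points $x=Ru$ of the sphere with $\mu^Tx<R^2$, and each direction has at most one. At $x=\mu+\ell\omega$ we have $\ell\,\omega^Tx=R^2-\mu^Tx$, and the element of solid angle is $d\omega=(\omega^Tu)(R/\ell)^{m-1}du$. Thus, for $f\ge0$,
\begin{equation}\label{e:ray}
E\Big[\rho_{\mu,\Sigma}(RU)\big(1-\mu^TU/R\big)_+f(RU)\Big]
=E\big[f(x(Y));\ x(Y)\text{ exists}\big].
\end{equation}

Suppose $|\mu|<R$ and take $f(x)=R^2/(R^2-\mu^Tx)$. We average over the two ends of each chord, as in Malmheden's construction of harmonic functions \citep[see][]{AKS}. Put $q=(R^2-|\mu|^2+(\mu^T\omega)^2)^{1/2}$. The exit distances in the directions $\pm\omega$ are $\ell_\pm=q\mp\mu^T\omega$, and there $f=R^2/(q\ell_\pm)$. The mean of these two values is
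\[
\frac{R^2}{\ell_+\ell_-}=\frac{R^2}{R^2-|\mu|^2}.
\]
Since $a$ is even, (i) follows.

For (ii), the function $s\mapsto E[R^2/(R^2-s^2);R>s]$ has infinite integral over $[0,T]$ as soon as $P(R<T)>0$. It is therefore unbounded, and some $\mu\ne0$ has $E\rho_{\mu,I}(X)>1$. Give weight $w$ to $(\mu,I)$ and weight $1-w$ to $(0,I)$. By monotone convergence,
\[
w^{-1}E\log\big(1-w+w\rho_{\mu,I}(X)\big)\ \uparrow\ E\rho_{\mu,I}(X)-1>0\qquad\text{as }w\downarrow0 .
\]
This proves (ii). \qed

\subsection{Bounds on the Criterion}

For $P\in\cG$ let $r=dP/dP_0$, and set
\[
\Gamma(\theta)=E_P\log(\rho_\theta/r),\qquad \bar S(\theta)=\sum_k\pi_k\min(|\mu_k|^2,b^4).
\]
The functions $\Gamma$ and $L$ differ by a constant.

Rescaling a scatter matrix does not change $h_\theta$, so we normalize fitted matrices by $\tr\Sigma_k=m$. For a unit vector $e$, let
\[
g_e=\sum_k\pi_k\cN(e^T\mu_k,e^T\Sigma_ke),
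\]
and let $g_e^*$ be the law of $e^TX$ under $P$. We compare their characteristic functions through
\[
d_e=\sup_{|t|\le1}|\widehat g_e(t)-\widehat g_e^{\,*}(t)| .
\]

\begin{lemma}\label{l:upper}
Uniformly over $P\in\cG$, over $\theta$ and $e$, and over $\psi\in C^2(\R)$ with $|\psi|\le1/4$,
\begin{equation}\label{e:dual}
\Gamma(\theta)\le(1+o(1))\frac{\bar S}m-\int\psi\,dg_e-\int\log(1-\psi)\,dg_e^*
+O\Big(\frac{b^C\|\psi\|_{C^2}}m+\frac1{m^2}\Big).
\end{equation}
In particular,
\begin{equation}\label{e:upper}
\Gamma(\theta)\le(1+o(1))\frac{\bar S}m-\frac{d_e^2}{10}+O\Big(\frac{b^C}{m^2}\Big).
\end{equation}
Both bounds remain true if $h_\theta$ is replaced by $h_\theta+Ce^{-m^2}$ in the definition of $\Gamma$.
\end{lemma}

\begin{proof}
Let $A_0=\{||x|^2-m|\le b\sqrt m\}$. Let $A$ be the part of $A_0$ on which $|u^Tx|\le b$ for at most $2K$ unit vectors $u$: the directions of the nonzero $\mu_k$, and one leading eigenvector of each $\Sigma_k$. Then $A^c$ is rare under $P$.

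The set $\{h_{\mu,\Sigma}>t\}$ has volume $V_m/t$, where $V_m$ is the volume of the unit ball. The density of $P$ is at most $C(2\pi)^{-m/2}\le C/V_m$. Hence $P(h_\theta>t)\le C/t$. Also $P(r<1/t)\le1/t$. So the $L^2(P)$ norm of $\log_+(\rho_\theta/r)$ is at most polynomial in $m$, uniformly in $\theta$, and $A^c$ contributes at most $O(m^{-2})$ to $\Gamma$.

On $A$ we apply $\log z\le z-1$ to $z=\rho_\theta(1-\psi)/r$, where $\psi$ stands for $\psi(e^Tx)$. With $\rho_k=\rho_{\mu_k,\Sigma_k}$, this gives
\begin{equation}\label{e:linear}
\Gamma\le\sum_k\pi_kE_0[\rho_k(1-\psi);A]-1-\int\log(1-\psi)\,dg_e^*+O(m^{-2}).
\end{equation}
Adding $Ce^{-m^2}$ to $h_\theta$ changes $\rho_\theta$ by $o(m^{-2})$ on $A$ and preserves the tail bound. So \eqref{e:linear} holds in that case too.

We now treat one component and drop its index. Call it \emph{tame} if $|\mu|\le b^2$ and $\|\Sigma\|\le b^6$. We use \eqref{e:ray} with $R^2\sim\chi^2_m$ independent of $Y$.

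\emph{Components that are not tame.} We claim that $E_0[\rho;A]\le1/2+o(1)$. There are three cases.
\begin{itemize}
\item Let $b^2<|\mu|\le m^{3/4}$. On $A$ we have $\mu^Tx/|x|^2=o(1)$. The event $x(Y)\in A$ forces $\mu^TY<0$, which has probability $1/2$. The claim follows from \eqref{e:ray}.

\item Let $|\mu|>m^{3/4}$. In polar coordinates around $\mu$,
\[
E_0[\rho;A]=E\int_0^\infty 1_A(\mu+\ell\omega)\,\zeta(|\mu+\ell\omega|)\,\frac{d\ell}\ell .
\]
Here $\zeta(R)$ is $R$ times the $\chi_m$ density at $R$, and $\zeta\le\sqrt m$ by Stirling's formula. On each ray, the constraint $|\mu^Tx|\le b|\mu|$ defines a set of $d\ell/\ell$-measure at most $\log\frac{|\mu|+b}{|\mu|-b}$. The expectation is thus $O(bm^{-1/4})$.

\item Let $|\mu|\le b^2$ and $\|\Sigma\|>b^6$, with leading eigenvector $u$. Again $\mu^Tx/|x|^2=o(1)$ on $A$. If $x(Y)\in A$, then $|x(Y)-\mu|\ge\sqrt m/2$ and $|u^T(x(Y)-\mu)|\le2b^2$. Hence $|Y|^2>4m$ or $|u^TY|\le8b^2$. This has probability at most $1/4+O(1/b)$.
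\end{itemize}
For such a component and large $m$,
\[
E_0[\rho(1-\psi);A]\le\tfrac34\le1-E\psi(e^T\mu+e^TY).
\]

\emph{Tame components.} Since $1-\psi\ge0$, we may enlarge $A$ to $A_0$. By \eqref{e:sphere},
\[
E_0[\rho;A_0]\le1+(1+o(1))|\mu|^2/m .
\]
By \eqref{e:ray}, $E_0[\rho\psi;A_0]$ is the expectation of $1_{A_0}(x)\psi(e^Tx)/(1-\mu^Tx/R^2)$ at the exit point $x=\mu+\ell Y$. This variable is bounded by $2\|\psi\|_\infty$.

Outside a rare event, $|\mu^TY|$ and $|e^TY|$ are at most $b^C$, and both $R^2$ and $|Y|^2$ lie within $b^C\sqrt m$ of $m$. The equation $|\mu+\ell Y|^2=R^2$ then gives
\[
\ell=1+\frac{R^2-|Y|^2}{2m}+O(b^C/m),\qquad \mu^Tx/R^2=O(b^C/m).
\]
By Taylor's formula, up to an error $O(b^C\|\psi\|_{C^2}/m)$,
\[
E_0[\rho\psi;A_0]=E\psi(e^T\mu+e^TY)+\frac1{2m}E\big[\psi'(e^T\mu+e^TY)\,e^TY\,(R^2-|Y|^2)\big].
\]
The last term has the size of the error. Indeed, with $\sigma^2=e^T\Sigma e$,
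\[
E\big[R^2-|Y|^2\,\big|\,e^TY\big]=\frac{|\Sigma e|^2}{\sigma^2}\Big(1-\frac{(e^TY)^2}{\sigma^2}\Big),
\qquad \frac{|\Sigma e|^2}{\sigma^2}\le b^6 .
\]
Substituting all these bounds in \eqref{e:linear} proves \eqref{e:dual}.

For \eqref{e:upper}, take $\psi(y)=(d_e/8)\cos(ty+\phi)$, with $|t|\le1$ and $\phi$ chosen so that $\int\psi\,d(g_e-g_e^*)=d_e^2/8$. Since $-\log(1-\psi)\le\psi+\psi^2$, the two integrals in \eqref{e:dual} contribute at most $-7d_e^2/64$. Finally, the error $O(b^Cd_e/m)$ is at most $d_e^2/200+O(b^{2C}/m^2)$.
\end{proof}

For lower bounds we use the following family. A \emph{pattern} is a fixed list $(\pi_k,a_k,v_k)_k$ of real triples, with $\pi$ a probability vector and $\sum_k\pi_ka_k=0$. At scale $\delta$ it defines the parameter
\[
\theta_\delta=(\pi_k,\ \delta a_ke_1,\ I+\delta^2v_ke_1e_1^T)_k ,
\]
and a Gaussian mixture with these parameters. Put $F(t)=\sum_k\pi_ke^{a_kt+v_kt^2/2}$ and $s=\sum_k\pi_ka_k^2$.

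\begin{lemma}\label{l:lower}~
\begin{enumerate}
\item[(a)] If $P\in\cG$ and $|\mu_k^*|+\|\Sigma_k^*-I\|\le D$ for all $k$, then $\Gamma(\theta^*)\ge-CD^2/m$.
\item[(b)] Let $\delta$ be a positive constant times $m^{-\alpha}$, with $0<\alpha<1/2$. Let $P$ be the mixture at scale $\delta$ of a pattern with function $F^*$. Let $\theta_\delta$ come from a pattern with function $F$ and with $s>0$. If $F(t)-F^*(t)=Mt^j/j!+O(t^{j+1})$ with $M\neq0$, then
\[
\Gamma(\theta_\delta)\ge(1+o(1))\frac{s\delta^2}m-(1+o(1))\frac{M^2\delta^{2j}}{2\,j!}.
\]
If $P=P_0$, then also $\|\log\rho_{\theta_\delta}\|_{L^2(P_0)}=O(\delta^j+\delta/\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P_k$ be the $k$th true component and $r_k=dP_k/dP_0$. The log-sum inequality gives $\Gamma(\theta^*)\ge\sum_k\pi_k^*E_{P_k}\log(\rho_k/r_k)$.

For one component write $X=\mu+\Sigma^{1/2}Z$ with $Z\sim P_0$, and let $w=|X|^2-|Z|^2$. Using $\log(1+z)\ge z-z^2/(1+z)$,
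\[
\log\frac{\rho_k}{r_k}=\frac m2\log\Big(1+\frac w{|Z|^2}\Big)-\frac w2
\ \ge\ \frac{mw}{2|Z|^2}-\frac w2-\frac{mw^2}{2|Z|^2|X|^2}.
\]
The first two terms together have mean $|\mu|^2/(m-2)\ge0$. After a rotation, $X$ and $Z$ agree in $m-p-1$ coordinates, which are independent of $w$. Since $Ew^2\le CD^2$, the last term has mean $O(D^2/m)$.

(b) Let $y=e_1^Tx$ and $A=A_0\cap\{|y|\le b\}$. Write $\rho=\rho_{\theta_\delta}$, and let $r_\delta=\sum_k\pi_kr_k$ be the density with respect to $P_0$ of the Gaussian mixture with parameter $\theta_\delta$. Put $\sigma_k^2=1+\delta^2v_k$ and $w_k=(y-\delta a_k)^2/\sigma_k^2-y^2$. Then
\[
\rho_k=\sigma_k^{-1}(1+w_k/|x|^2)^{-m/2},\qquad r_k=\sigma_k^{-1}e^{-w_k/2}.
\]
On $A$ we have $w_k=-2\delta a_ky+O(\delta^2b^2)$, and therefore
\[
\rho_k-r_k=(m/|x|^2-1)\,\delta a_ky+O(\delta^2b^C/\sqrt m).
\]
The first term cancels in the mixture because $\sum_k\pi_ka_k=0$. So, uniformly on $A$, we have $\rho=r_\delta+o(\delta/\sqrt m)$, and both $\rho$ and $r$ are $1+o(1)$.

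By \eqref{e:ray}, $E_0[\rho_k;A_0\setminus A]$ is at most twice the probability of a rare event. Hence \eqref{e:sphere} gives
\[
E_0[\rho;A]=1+(1+o(1))s\delta^2/m .
\]
The $L^4(P)$ norms of $\log\rho$ and $\log r$ are at most polynomial in $m$. This follows from the tail bounds in the proof of Lemma~\ref{l:upper}, together with $h_{\theta_\delta}\ge(C+C|x|)^{-m}$ and $\log r\le C+C|x|^2$. The rare event $A^c$ is thus negligible. Expanding $r\log(\rho/r)$ on $A$ yields
\[
\Gamma(\theta_\delta)\ge(1+o(1))s\delta^2/m-(\tfrac12+o(1))E_0(r_\delta-r)^2 .
\]
Finally $E_0[(r_\delta-r)\He_i(y)]=\delta^i(F-F^*)^{(i)}(0)$. By Parseval's identity, $E_0(r_\delta-r)^2$ is a convergent power series in $\delta$ with leading term $M^2\delta^{2j}/j!$. The same estimates give the bound on $\|\log\rho\|_{L^2(P_0)}$.
\end{proof}

\subsection{Gaussian Mixtures on the Line}

We identify $\cN(a,1+v)$ with the \emph{atom} $z=(a,v)$, and set
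\[
Q_z(t)=at+vt^2/2,\qquad \varrho(z,z')=|a-a'|+|v-v'|^{1/2}.
\]
Distances between atoms are measured by $\varrho$. Replacing $t$ by $t/\lambda$ divides all of them by $\lambda$. For an entire function, $\|F\|$ denotes its supremum on the complex unit disc.

We use one published result \citep{KMV}: \emph{a nonzero real linear combination of $N$ Gaussian densities on $\R$ with distinct variances has at most $2N-2$ zeros.} By perturbing the variances, any real combination of $N$ Gaussian densities has at most $2N-2$ sign changes.

\begin{lemma}\label{l:exp}
Let $F=\sum_{k\le N}c_ke^{Q_{z_k}}$, with real coefficients and with atoms in a fixed bounded subset of $\R^2$. The constants below depend on $N$ and on that set.
\begin{enumerate}
\item[(a)] The functions $F/\|F\|$ form a normal family on $\mathbb C$, and $\|F\|\le C\sup_{-1\le t\le1}|F(it)|$.
\item[(b)] If a set $I$ of atoms is at distance at least $\lambda>0$ from the others, the corresponding partial sum satisfies $\|F_I\|\le C_\lambda\|F\|$.
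\item[(c)] $\|F\|\le C\max_{0\le j\le2N-2}|F^{(j)}(0)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for some $J=J(N)$,
\begin{equation}\label{e:growth}
|F(t)|\le Ce^{C|t|^2}\max_{j\le J}|F^{(j)}(0)|\qquad(t\in\mathbb C).
\end{equation}
Allow the $c_k$ to be polynomials of degree at most $n$, let $C$ and $J$ depend on $n$, and use induction on $N$. The empty sum is trivial. The derivative of order $n+1$ of $e^{-Q_{z_1}}F$ is a sum of the same kind, with $N-1$ terms and degrees at most $2n+1$. Apply the induction hypothesis to it, integrate $n+1$ times from $0$, and multiply by $e^{Q_{z_1}}$. This proves \eqref{e:growth}.

(a) Normality follows from \eqref{e:growth} and Cauchy's estimates. Every limit has norm one, so it cannot vanish on a segment. The inequality follows by compactness.

(b) Consider first a sequence of sums of norm one whose atoms all tend to a point $z$. For each fixed $T\ge1$, apply \eqref{e:growth} to $t\mapsto(e^{-Q_z}F)(Tt)$, whose atoms eventually lie in the unit ball. Any limit of $e^{-Q_z}F$ is then bounded by $CT^J$ on $|t|\le T$. By Liouville's theorem, any limit of $F$ is $e^{Q_z}$ times a nonzero polynomial.

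Now suppose that (b) fails along a sequence. Pass to a subsequence on which all atoms converge, and group the atoms by their limits. Divide $F$ by the largest norm of a group sum. Along a further subsequence it tends to $\sum_lp_le^{Q_l}$, where the $Q_l$ are distinct and the polynomials $p_l$ are not all zero. Such exponentials are linearly independent over the polynomials, so the limit is nonzero. Every group sum is therefore $O(\|F\|)$. But $I$ is a union of groups, a contradiction.

(c) Otherwise, sums of norm one converge to some $F_\infty\ne0$ whose derivatives of orders $0,\dots,2N-2$ vanish at $0$. Fix a large $T$. The combination $f$ of the densities $\cN(a_k,T+v_k)$ with coefficients $c_k$ has Fourier transform $F(it)e^{-Tt^2/2}$.

By \eqref{e:growth} and Fourier inversion, $f$ converges pointwise to a nonzero real Schwartz function orthogonal to all polynomials of degree at most $2N-2$. Such a function has at least $2N-1$ sign changes. Then so does $f$, far enough along the sequence. This contradicts the bound quoted above.
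\end{proof}

The next lemma needs no lower bound on the weights and no bound on the fitted atoms.

\begin{lemma}\label{l:inverse}
Let $g$ and $g^*$ be mixtures of $K$ and $K^*$ Gaussians on $\R$, and let $N=K+K^*\ge3$. Suppose that the atoms of $g^*$ lie in a fixed compact set $Z$. Put $d=\sup_{|t|\le1}|\widehat g(t)-\widehat g^{\,*}(t)|$, and call an atom of $g$ \emph{remote} if its distance to $Z$ exceeds $1$. With constants depending on $N$ and $Z$:
\begin{enumerate}
\item[(a)] The remote atoms have total weight at most $Cd$.
\item[(b)] Let $D$ be the diameter of the set of all other atoms of $g$ and $g^*$. Some coupling of the weights has mean cost $\min(1,\varrho)$ at most
\[
Cd+C\min\big\{D,\ (d/D^2)^{1/(2N-4)}\big\}.
\]
\item[(c)] Suppose that the atoms of $g^*$ lie within $\delta$ of the origin. If a non-remote atom of $g$ has weight $\pi$ and lies at distance $\lambda\ge2\delta$ from the origin, then $\pi\lambda^{2N-2}\le Cd$.
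\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a sequence of counterexamples in which each atom converges or tends to infinity. Let $w$ be the weight of the escaping atoms, and let $F$ be the signed exponential sum of the remaining atoms of $g-g^*$.

Suppose that $d=o(w)$ along a subsequence. Then $F(it)/w$ is bounded on $[-1,1]$, hence equicontinuous by Lemma~\ref{l:exp}(a). The characteristic functions of the normalized escaping parts then converge uniformly on $[-1,1]$ along a further subsequence. These laws would be tight, whereas their mass on any compact set tends to zero.

So $w=O(d)$, and $\|F\|=O(d)$. Apply Lemma~\ref{l:exp}(b) to the atoms whose limits lie outside $Z$. They all belong to $g$, so evaluation at $0$ shows that their total weight is $O(d)$. This is a contradiction.

\emph{A bound for blocks.} Move the remote atoms onto an atom of $g^*$. By (a), this costs at most $Cd$, and the exponential sum $F$ of the new difference satisfies $\|F\|\le Cd$. If $D=0$ nothing remains to prove.

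Link two atoms when their distance is at most $\lambda$, and call the connected components \emph{$\lambda$-blocks}. They have diameter less than $N\lambda$. We claim that for $0<\lambda\le D$, the signed weight of each $\lambda$-block $I$ satisfies
\begin{equation}\label{e:block}
|F_I(0)|\le\frac{Cd}{D^2\lambda^{2N-4}}.
\end{equation}
If $I$ contains every atom, then $F_I(0)=0$. Otherwise fix $z\in I$, and for a set $H$ of atoms write
\[
\|H\|_s=\big\|t\mapsto(e^{-Q_z}F_H)(t/s)\big\| .
\]
As $s$ decreases to $\lambda$, the $s$-block of $z$ runs through sets $I_0\supsetneq I_1\supsetneq\dots\supsetneq I_q=I$, where $I_0$ contains every atom. Say that it changes from $I_{j-1}$ to $I_j$ just below $s_j$. Then $D/N\le s_1\le D$ and $s_q>\lambda$.

At scale $s_j$, the atoms of $I_{j-1}$ are bounded, and $I_j$ is at distance at least one from the rest. Lemma~\ref{l:exp}(b), Lemma~\ref{l:exp}(c) and Cauchy's estimates give
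\[
\|I_0\|_{s_1}\le Cd\,s_1^{-(2N-2)},\qquad
\|I_j\|_{s_j}\le C\|I_{j-1}\|_{s_j},\qquad
\|I_j\|_{s_{j+1}}\le C\Big(\frac{s_j}{s_{j+1}}\Big)^{2N-4}\|I_j\|_{s_j}.
\]
The last bound uses $|I_j|\le N-1$ for $j\ge1$. Multiplying these inequalities proves \eqref{e:block}.

(b) Any coupling of the non-remote atoms costs at most $D$. For the other bound, take any $\lambda_0>(d/D^2)^{1/(2N-4)}$. Match as much weight as possible inside the $\lambda_0$-blocks, then inside the $2\lambda_0$-blocks, and so on. By \eqref{e:block}, the weight left after scale $2^j\lambda_0$ is at most $C2^{-j(2N-4)}$. The total cost is at most
\[
N\lambda_0+C\lambda_0\sum_{j\ge0}2^{j-j(2N-4)}\le C\lambda_0 .
\]

(c) We may assume $\lambda>0$. The $\lambda/(2N)$-block of the atom contains no atom of $g^*$, so its signed weight is at least $\pi$. Also $D\ge\lambda/2$. Apply \eqref{e:block}.
\end{proof}

The last ingredient is a pair of mixtures that share as many moments as possible, while their centers have different variances. For $K=2$, \citet{HP} exhibit two mixtures sharing five moments.

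\begin{lemma}\label{l:pair}
For each $K\ge2$ there are two patterns, each with $K$ distinct atoms and positive weights, such that $s>s^*$ and $F-F^*$ vanishes at $0$ to order exactly $4K-2$.
\end{lemma}

\begin{proof}
We construct sums $H=\sum_{k\le N}c_ke^{Q_{z_k}}$, for $N=3,4,\dots$, with distinct atoms and nonzero real coefficients. Writing $M_j=H^{(j)}(0)$, we require that:
\begin{itemize}
\item $M_0=\dots=M_{2N-3}=0$;
\item the map from the coefficients and atoms to $(M_0,\dots,M_{2N-3})$ has surjective differential;
\item $\sum_kc_ka_k^2>0$.
\end{itemize}
Lemma~\ref{l:exp}(c) then forces $M_{2N-2}\ne0$.

For $N=3$ take $H=\cosh t-e^{t^2/2}$. The span of its parameter derivatives contains $e^{t^2/2}$, $te^{t^2/2}$, $t^2e^{t^2/2}$ and $\sinh t$. Their Taylor polynomials of degree three are independent, so all three requirements hold.

To pass from $N$ to $N+1$, add the term
\[
\kappa\,\eta^{2N-2}\exp\big(\xi t/\eta-t^2/(2\eta^2)\big),
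\]
and let the old parameters vary. The derivatives of orders $0,\dots,2N-1$ of the new sum vanish when
\[
M_j+\kappa\eta^{2N-2-j}\He_j(\xi)=0\quad(0\le j\le2N-2),\qquad
\eta M_{2N-1}+\kappa\He_{2N-1}(\xi)=0 .
\]
At $\eta=0$, a solution is given by the old parameters, any root $\xi$ of $\He_{2N-1}$, and $\kappa=-M_{2N-2}/\He_{2N-2}(\xi)$. The roots are real and simple, and $\He_{2N-1}'=(2N-1)\He_{2N-2}$. So the choice of the root gives $\kappa$ either sign.

At this solution the differential of the system is block triangular. Its first $2N-2$ rows are surjective by induction. In the variables $(\kappa,\xi)$, its last two rows have determinant $\kappa\He_{2N-2}(\xi)\He'_{2N-1}(\xi)\ne0$. The implicit function theorem gives nearby solutions for small $\eta>0$, again with surjective differential. The new atom is distinct from the old ones, and it adds only $\kappa\xi^2\eta^{2N-4}$ to $\sum_kc_ka_k^2$. This completes the induction.

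Stop at $N=2K$, having chosen $K$ coefficients of each sign. The positive and negative parts have the same mass and the same mean, because $M_0=M_1=0$. Normalizing and centering them gives the two patterns.
\end{proof}

\subsection{Proof of Proposition~\ref{p:worst}}\label{a:worst}

Put $\delta_0=m^{-1/(8K-6)}$, so that $m^{-1/2}=\delta_0^{4K-3}$.

\emph{Lower bound.} Take the patterns of Lemma~\ref{l:pair} at scale $\delta=\varepsilon\delta_0$, and let $P$ be the mixture of the starred pattern. It belongs to $\cG$ for large $m$. By Lemma~\ref{l:lower}(b),
\[
\sup\Gamma\ge\big(s-C\varepsilon^{8K-6}+o(1)\big)\delta^2/m .
\]
Fix $\varepsilon$ so small that $s'=s-C\varepsilon^{8K-6}>s^*$. Let $\theta$ be a fit, and put $d=\sup_ed_e$. From \eqref{e:upper},
\begin{equation}\label{e:two}
\bar S\ge(s'+o(1))\delta^2,\qquad d^2\le C\bar S/m .
\end{equation}
The fitted centers are thus more dispersed than the true ones. It remains to check that the excess is not carried by components of very small weight.

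Apply Lemma~\ref{l:inverse} in the direction of $\mu_k$, with $N=2K$. For each $k$, at least one of the following holds:
\begin{equation}\label{e:three}
\pi_k\le Cd,\qquad |\mu_k|\le C\delta,\qquad \pi_k|\mu_k|^{4K-2}\le Cd .
\end{equation}
Since $\bar S\le b^4$, \eqref{e:two} gives $db^4=O(b^6/\sqrt m)=o(\delta^2)$. Components of the first kind therefore contribute $o(\delta^2)$ to $\bar S$. It follows that
\[
\bar S\le C\delta^2+Cd^{1/(2K-1)}\le C\delta^2+C(\bar S/m)^{1/(4K-2)} .
\]
Hence $\bar S\le C\delta^2$ and $d\le C\delta^{4K-2}$.

By \eqref{e:three}, for a large fixed $T$, the components with $|\mu_k|>T\delta$ contribute at most $(CT^{4-4K}+o(1))\delta^2$ to $\bar S$. Let $f(\mu)=\min(|\mu|^2,T^2\delta^2)$. For $T$ and then $m$ large enough,
\[
\sum_k\pi_kf(\mu_k)-\sum_k\pi_k^*f(\mu_k^*)\ge(s'-s^*)\delta^2/2 .
\]
Since $|f(\mu)-f(\mu')|\le2T\delta\min(1,|\mu-\mu'|)$, we obtain $W\ge c\delta$.

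\emph{Upper bound.} An affine change of coordinates multiplies every $h_\theta$ by the same constant. We may therefore assume that the first true component is $P_0$. This changes $B$, $p$ and $W$ by bounded factors.

Let $\theta$ be a fit. The true and fitted centers and the ranges of the matrices $\Sigma_k^*-I$ span a space of bounded dimension. We can thus choose a unit vector $e$ such that
\[
|e^T(\mu-\mu')|\ge c|\mu-\mu'|,\qquad |e^T(\Sigma_k^*-I)e|\ge c\|\Sigma_k^*-I\|
\]
for all pairs $\mu,\mu'$ of these centers and all $k$. Indeed, a random unit vector of that space violates each condition with a probability that tends to zero with $c$, uniformly over the linear or quadratic form involved.

Apply Lemma~\ref{l:inverse} to $g_e$ and $g_e^*$, with $N=2K$, $d=d_e$ and diameter $D$. One true atom is the origin, so the choice of $e$ gives
\[
|\mu_k^*|+\|\Sigma_k^*-I\|\le CD,\qquad \bar S\le CD^2+Cdb^4 .
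\]
Lemma~\ref{l:lower}(a) gives $\Gamma(\theta)\ge-CD^2/m-m^{-2}$. Comparing with \eqref{e:upper}, we find
\[
d\le CD/\sqrt m+O(b^C/m).
\]
By Lemma~\ref{l:inverse}(b) and the choice of $e$,
\[
W\le Cd+C\min\big\{D,\ (d/D^2)^{1/(4K-4)}\big\}.
\]
The first term is $O(m^{-1/2})$. If $D\le\delta_0$ we are done. Otherwise $d/D^2\le C/(\delta_0\sqrt m)=C\delta_0^{4K-4}$, and again $W\le C\delta_0$. \qed

\subsection{Proof of Proposition~\ref{p:single}}\label{a:single}

Put $s_0=m^{-1/(2K-1)}$, so that $s_0/m=s_0^{2K}$. Put also $\chi=\chi^2(P\|P_0)^{1/2}=o(s_0^K)$.

\emph{Part (i).} Let $(\pi_k,a_k)$ be the $K$-point Gauss quadrature of $\cN(0,1)$, and let $v_k=-1$. This pattern has $s=1$, and $F-1$ vanishes to order $2K$. Take $\delta^2=\varepsilon s_0$. When $P=P_0$, Lemma~\ref{l:lower}(b) gives
\[
\Gamma(\theta_\delta)\ge(\varepsilon-C\varepsilon^{2K}+o(1))s_0^{2K}.
\]
Replacing $P_0$ by $P$ lowers $\Gamma(\theta_\delta)$ by at most $\chi\|\log\rho_{\theta_\delta}\|_{L^2(P_0)}+\chi^2=o(s_0^{2K})$. A small fixed $\varepsilon$ therefore gives $\sup\Gamma\ge cs_0^{2K}$.

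Let $\theta$ be a fit, and let $d$ be the supremum of $|\widehat g_e(t)-e^{-t^2/2}|$ over unit vectors $e$ and $|t|\le1$. Then $d\le\sup_ed_e+\chi$, so \eqref{e:upper} gives
\[
\bar S\ge cs_0,\qquad d^2\le C\bar S/m .
\]
Apply Lemma~\ref{l:inverse} in the direction of $\mu_k$, with $g^*=\cN(0,1)$, $Z=\{0\}$ and $N=K+1$. Either $\pi_k\le Cd$, or else $|\mu_k|\le1$ and $\pi_k|\mu_k|^{2K}\le Cd$. Since $db^4=O(b^6/\sqrt m)=o(s_0)$, we obtain
\[
\bar S=S+o(s_0),\qquad S\le Cd^{1/K}\le C(S/m)^{1/(2K)} .
\]
Hence $cs_0\le S\le Cs_0$ and $d\le Cs_0^K$. Finally, \eqref{e:upper} gives $\sup\Gamma\le Cs_0^{2K}$. When $P=P_0$ we have $G_K=\sup\Gamma$, and (i) is proved.

\emph{Part (ii).} For $K=2$ the quadrature pattern has $F(t)=e^{-t^2/2}\cosh t$, so $j=4$ and $M=-2$. The lower bound becomes $\delta^2/m-\delta^8/12+o(m^{-4/3})$. Choosing $\delta^2=(3/m)^{1/3}$ gives
\begin{equation}\label{e:value}
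\sup\Gamma\ge(\tfrac14+o(1))(3/m)^{4/3}.
\end{equation}

Let $\theta$ be a fit. By (i), $S$ has order $m^{-1/3}$ and $d=O(m^{-2/3})$. No atom is remote in any direction. Otherwise its weight would be $O(d)$, and every marginal characteristic function of the other component would be within $O(d)$ of $e^{-t^2/2}$ on $[-1,1]$. The center of that component would be $O(d)$, giving $S=O(d)$, a contradiction.

In any direction, write $F(t)=\sum_k\pi_ke^{a_kt+v_kt^2/2}$ for the atoms of $g_e$, and let $M_j=F^{(j)}(0)$. Lemma~\ref{l:exp}(a), applied to $F-1$, gives $M_1,\dots,M_4=O(m^{-2/3})$. In particular,
\begin{equation}\label{e:mean}
|\pi_1\mu_1+\pi_2\mu_2|=O(m^{-2/3}).
\end{equation}
Now take $e$ along $\mu_1-\mu_2$, and put
\[
\Delta=|\mu_1-\mu_2|,\qquad q=\pi_1\pi_2,\qquad \omega=\pi_2-\pi_1,\qquad u=v_1-v_2,\qquad s=q\Delta^2 .
\]
Then $\omega^2=1-4q$ and $\bar S=s+O(m^{-4/3})$.

The derivatives $\kappa_j=(\log F)^{(j)}(0)$ satisfy $\kappa_j=M_j+O(m^{-4/3})$ for $1\le j\le4$. Up to a quadratic polynomial, $\log F$ is the cumulant generating function of a Bernoulli$(\pi_1)$ variable evaluated at $\Delta t+ut^2/2$. Hence
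\[
\kappa_3=q\Delta(\omega\Delta^2+3u),\qquad
\kappa_4=q\big[(1-6q)\Delta^4+6\omega\Delta^2u+3u^2\big].
\]
Let $z=\kappa_3/(q\Delta^3)$. Since $q\Delta^3\ge2s^{3/2}\ge cm^{-1/2}$, we have $z=o(1)$. Substituting $u=\Delta^2(z-\omega)/3$ gives
\[
\kappa_4=q\Delta^4\big[-\tfrac23(1-q)+\tfrac43\omega z+\tfrac13z^2\big].
\]
Thus
\[
M_4=-(2+o(1))\beta s^2,\qquad\text{where }\beta=\frac{1-q}{3q}\ge1 .
\]

Apply \eqref{e:dual} with $\psi=M_4\He_4/24$, smoothly cut off between $|y|=b$ and $|y|=2b$. The atoms are bounded, so the cutoff has a negligible effect on the integrals. Also $\|\psi\|_{C^2}=O(b^4m^{-2/3})$ and $\chi=o(m^{-2/3})$. Therefore
\[
\int\psi\,dg_e=\frac{M_4^2}{24}+o(m^{-4/3}),\qquad
-\int\log(1-\psi)\,dg_e^*=\frac{M_4^2}{48}+o(m^{-4/3}),
\]
and
\[
\Gamma(\theta)\le\frac sm-\frac{\beta^2s^4}{12}+o(m^{-4/3}).
\]
The maximum over $s$ of the main terms is $\frac14\beta^{-2/3}(3/m)^{4/3}$. Comparison with \eqref{e:value} gives the value of $\sup\Gamma$, and forces $\beta\to1$ and $s\sim(3/m)^{1/3}$. Hence $\pi_1,\pi_2\to1/2$ and $\Delta\sim2(3/m)^{1/6}$. Together with \eqref{e:mean}, this proves (ii). \qed

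\subsection{Proof of Proposition~\ref{p:sample}}\label{a:sample}

Fix $m$. The subgraphs of the functions $h_\theta$ form a semialgebraic family, hence a Vapnik--Chervonenkis class. The functions
\[
f_\theta=\log\big(\min(h_\theta,n)+e^{-m^2}\big)
\]
are obtained from them by one monotone map, so their VC index is bounded independently of $n$. They are also bounded by $m^2+\log(n+1)$. The maximal inequality for bounded VC classes \citep{VW} shows that their sample means are within $O_P(\log n/\sqrt n)$ of their expectations, uniformly in $\theta$.

For every fixed $\theta'$, it follows that
\[
\int\log\big(h_{\widehat\theta_n}+e^{-m^2}\big)\,dP
\ \ge\ \frac1n\sum_i\log\min(h_{\theta'}(x_i),n)-o_P(1)
\ =\ L(\theta')-o_P(1).
\]
With probability tending to one, the left side is therefore at least $\sup L-m^{-2}$.

The proofs of Propositions~\ref{p:worst} and~\ref{p:single} use the definition of a fit only by comparing this lower bound with Lemma~\ref{l:upper}. That lemma allows the added term $Ce^{-m^2}$. The change of coordinates in Appendix~\ref{a:worst} has determinant bounded above and below, so it affects only the constant $C$. Both proofs thus apply to $\widehat\theta_n$. \qed

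\end{document}
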